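# Keeping the Mixture: *why two components take MDL from $n^{-1/2}$ to $n^{-2/3}$, and how many it needs to reach $1/n$*

Claude

*Autonomous unpublished manuscript*

## Abstract

Grünwald's safe estimator detects a wrong model by finding a two-component mixture that compresses the data better than the Minimum Description Length (MDL) estimate. It then lowers the learning rate and discards the mixture. We determine what happens if MDL may keep it, that is, may choose among all mixtures of at most $k$ elements of the model. For every fixed $k\ge2$, the worst-case excess risk over the best single element is of order $n^{-2/3}$ at the best learning rate, and tuning in hindsight does no better. At a fixed learning rate $1/\kappa$ the estimator can be inconsistent, with excess risk of order $(\kappa k)^{-2}$. For fixed, sufficiently large $\kappa$, order $(n/\log n)^{1/3}$ components are necessary and sufficient for the optimal rate $1/n$. We also find the exact rate of maximum likelihood over $k$-component mixtures of $M$ densities, which is $((\log M)/n)^{2/3}$ over a wide range of $k$. All results hold for log loss with bounded likelihood ratios and for bounded squared loss.

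## 1. Introduction

**1. Selecting One Hypothesis.** Let $\mathcal P$ be a countable model with prior $w$. The $\kappa$-two-part estimator of Barron and Cover (1991) selects the $p\in\mathcal P$ that minimizes the log loss of the data plus $-\kappa\log w(p)$. If the model is wrong, it need not approach the best element $q$ of $\mathcal P$ (Grünwald and Langford, 2007). Grünwald (2011) traced this failure to a lack of convexity and showed that it leaves a mark on the data: some mixture of the estimate with a second element of $\mathcal P$ fits much better. His safe estimator increases $\kappa$ until the improvement is small. Its worst-case excess risk is of order $n^{-1/2}$ up to a logarithmic factor. No rule that outputs an element of $\mathcal P$ can beat $n^{-1/2}$ (Juditsky et al., 2008).

**2. Keeping the Mixture.** From an MDL point of view, it is odd to find a shorter description of the data and use it only as a warning. Why not admit two-component mixtures as hypotheses and choose the one that compresses best? The enlarged model is again nonconvex, so one may go on to three components, or $k$. Does this make MDL safe, and how large must $k$ be before the learning rate needs no tuning? We answer these questions with matching upper and lower bounds. The benchmark remains the best element $q$ of the original model.

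**The Role of the Cap on Components.** Suppose that a mixture $g$ differs from $q$ but fits about equally well. Then $(g+q)/2$ fits better than both, which ought to stop MDL from choosing $g$. If $g$ already has $k$ components, however, $(g+q)/2$ is not a candidate.

For $k=2$, picture a flat triangle with a long base from $p_-$ to $p_+$ and its apex $q$ at height $\sigma$. Let the midpoint of the base be almost as good as $q$. Moving from $q$ into the triangle gains order $\sigma^2$, but takes three components. Moving along an edge gains only order $\sigma^4$. Meanwhile, sampling noise can favor the midpoint by $\sigma/\sqrt n$. The last two quantities balance at $\sigma=n^{-1/6}$, where both equal $n^{-2/3}$. We prove that this is the worst case.

**Overview of Results.** Section 2 defines the estimator, Section 3 gives upper bounds, and Section 4 matches them. When the prior mass of $q$ is held fixed and $n$ is large, the outcome is as follows. In the table, a fixed $\kappa$ is assumed to exceed a constant $\kappa_0$.

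| Candidates | Choice of $\kappa$ | Worst-case excess risk |
|---|---|---|
| single elements | tuned | $n^{-1/2}$ (known) |
| mixtures, fixed $k\ge2$ | fixed | $(\kappa k)^{-2}$ |
| mixtures, fixed $k\ge2$ | tuned, even in hindsight | $n^{-2/3}$ |
| mixtures, $k\ge C(n/\log n)^{1/3}$ | fixed | $n^{-1}$ |

Corollary 7 gives the joint dependence on $n$, $k$, $\kappa$ and the prior mass of $q$. For fixed $k$, the appropriate penalty is $((-\log\text{prior})/n)^{2/3}$. This lies between the linear penalty of MDL and the square-root penalty of learning theory. Theorem 8 treats the unpenalized estimator.

**Related Work — Mixtures and Aggregation.** Li and Barron (1999) and Rakhlin et al. (2005) studied likelihood maximization over $k$-component mixtures. Comparing with the convex hull costs an approximation term $1/k$, and their methods bound the excess over the best of $M$ densities by $O(\sqrt{(\log M)/n})$. Dalalyan and Sebbar (2017) obtain faster rates over the full convex hull under a compatibility condition on the densities. We make no such assumption.

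In aggregation theory, the optimal rate for competing with the best of $M$ predictors is $(\log M)/n$ (Tsybakov, 2003). Empirical risk minimization misses it both over the predictors and over their convex hull (Lecué and Mendelson, 2009). Several specially designed procedures attain it. The star algorithm of Audibert (2007) mixes the empirical minimizer with one other element; see Vijaykumar (2021) for general losses. $Q$-aggregation also accommodates priors (Lecué and Rigollet, 2014).

The closest procedure to ours is due to Gaïffas and Lecué (2011). They minimize over all two-component mixtures of the elements that survive a preselection step on half of the sample, and obtain the optimal rate. Our results show that preselection cannot be omitted, and give the exact cost of omitting it. We know of no earlier determination of the rates for the plain $k$-component estimator.

Our upper bound follows the offset method of Liang et al. (2015) and Kanade et al. (2022). The inequality they use fails for our estimator, and Lemma 11 supplies its replacement. Our lower bound uses many independent noisy hypotheses, one of which is lucky on the sample. That device is due to Grünwald and Langford (2007), and Zhu and Srebro (2025) used it to find the exact limiting error of MDL over single classifiers.

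## 2. The Mixture Estimator

**Preliminaries.** The data $Z_i=(X_i,Y_i)$, $i\le n$, are i.i.d. from $P^*$. We write $E^*$ for expectation and $\hat E$ for the sample average. The model $\mathcal P$ is countable, and the prior $w$ is positive with total mass at most 1. A *problem* consists of $\mathcal P$, $w$, $P^*$ and a comparator $q\in\mathcal P$. As in Grünwald (2011), "WHP" means that for each $K\ge0$ the statement holds with probability at least $1-e^{-K}$. Logarithms are natural.

**Conditions.** Every result holds in each of two settings.

- **(P)** $\mathcal P$ consists of conditional densities, and the loss is $-\log p(y\mid x)$. For a given $V>1$, almost surely $0<p(Y\mid X)\le Vp'(Y\mid X)$ for all $p,p'\in\mathcal P$.
- **(S)** $\mathcal P$ consists of predictors with values in $[-1,1]$, we have $|Y|\le1$, and the loss is $(y-p(x))^2/2$.

The positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $V$ in (P) and are absolute in (S). They may change from line to line.

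**Mixtures and Their Codelengths.** A *mixture* $g$ is a finitely supported probability vector $(\lambda_p)$ on $\mathcal P$. It acts as the density or predictor $\sum_p\lambda_pp$. Its support is $S(g)$, and $g$ *uses* $p$ if $p\in S(g)$. For a finite nonempty $S\subseteq\mathcal P$, let $L(S)=-\sum_{p\in S}\log w(p)$, and put $L(g)=L(S(g))$. Then

$$\sum_S e^{-L(S)}\le\prod_p(1+w(p))\le e,\qquad L(S)\ge|S|\log|S|. \tag{1}$$

The second bound is the inequality of arithmetic and geometric means. As in Grünwald's test, the mixing weights are optimized free of charge. A fixed charge per component can be included by scaling down $w$.

**Gains.** Put $u_g=g/q-1$ in (P) and $u_g=g-q$ in (S). Then $u_g$ is linear in the weights and $u_q=0$. The loss of $q$ minus the loss of $g$ at $z$ is $G_z(u_g(z))$, where

$$G_z(u)=\log(1+u)\ \text{ in (P)},\qquad G_z(u)=(y-q(x))u-u^2/2\ \text{ in (S)}.$$

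Take $B=V^2$ in (P) and $B=4$ in (S). Almost surely, all $u_g$ take values in an interval $I\subseteq[-B,B]$ that contains 0 and on which

$$|G_z'|\le B,\qquad 1/B\le-G_z''\le B. \tag{2}$$

We drop the subscript $z$. The *excess risk* and the *empirical gain* of $g$ are

$$D^*(q\|g)=-E^*G(u_g),\qquad \Delta(g)=\hat EG(u_g).$$

In (P), $D^*$ is the generalized Kullback–Leibler divergence. It can be negative, since a mixture can beat every element of $\mathcal P$.

**Mixture Estimation.** Fix a cap $2\le k\le\infty$ and a nondecreasing function $\mathrm{pen}:[0,\infty)\to[0,\infty)$. The *mixture estimator* $\breve g$ minimizes average loss plus $\mathrm{pen}(L(g))$ over mixtures with at most $k$ components. It does not depend on $q$. Equivalently,

$$\breve g\in\arg\max_{|S(g)|\le k}\ \{\Delta(g)-\mathrm{pen}(L(g))\}. \tag{3}$$

Our results hold for any maximizer. One exists if $\mathcal P$ is finite or the penalty is unbounded, because gains are bounded and, by (1), only finitely many supports then matter. The choice $\mathrm{pen}(t)=\kappa t/n$ gives the *$\kappa$-two-part mixture estimator* $\ddot g_{\kappa,k}$.

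## 3. Generalization Bounds for the Mixture Estimator

The rates are governed by the function

$$r(t)=\frac tn\left(1+\left(\frac{n}{k^2(t+k\log k)}\right)^{1/3}\right), \tag{4}$$

with $r(t)=t/n$ for $k=\infty$. It is increasing and $r(t)/t$ is nonincreasing, so $r$ is subadditive. Also $r(t)\le t/n+(t/(kn))^{2/3}$.

**Theorem 1 (Oracle Bound)** *There is a constant $C_0\ge1$ such that, for every problem, every $2\le k\le\infty$ and every nondecreasing subadditive penalty, WHP,*

$$D^*(q\|\breve g)\le\tfrac32\,\mathrm{pen}(L(q))-\tfrac12\,\mathrm{pen}(L(\breve g))+C_0\,r(L(\breve g)+K+1). \tag{5}$$

No convexity or margin condition is assumed. The negative term cancels the dependence on $\breve g$ once the penalty is large enough.

**Corollary 2** *(a) With $\mathrm{pen}=2C_0r$, WHP,*

$$D^*(q\|\breve g)\le3C_0\,r(L(q))+C_0\,r(K+1).$$

*(b) Let $\kappa\ge\kappa_0:=4C_0$. Then WHP,*

$$D^*(q\|\ddot g_{\kappa,k})\le\frac{2\kappa(L(q)+K+1)}n+\frac C{(\kappa k)^2}.$$

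*The last term can be omitted if $n\le(\kappa k/\kappa_0)^3\log k$.*

The exponent $2/3$ has a familiar interpretation. Under a Tsybakov condition with exponent $\nu$, the safe estimator converges at rate $n^{-1/(2-\nu)}$, up to a logarithmic factor. Lemma 11 shows that the mixture estimator satisfies an empirical analogue of this condition with $\nu=1/2$, on every sample. By Section 4, no bounded number of components does better.

Two components do suffice for the rate $1/n$ if the first is fixed beforehand. The next result adapts Audibert's star algorithm to priors.

**Proposition 3 (Anchored Mixtures)** *Let $\ddot p$ be the $\kappa$-two-part estimator over $\mathcal P$. Choose $p\in\mathcal P$ and $\lambda\in[0,1]$ to minimize the average loss of $\tilde g=(1-\lambda)\ddot p+\lambda p$ plus $\kappa L(p)/n$. If $\kappa\ge C$, then WHP,*

$$D^*(q\|\tilde g)\le\frac{2\kappa L(q)+C(K+1)}n.$$

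Searching all pairs for the best compression is therefore worse, by a factor of order $n^{1/3}$ in the worst case, than searching greedily.

## 4. What Can Go Wrong

All our lower bounds use problems of one form. Fix $\alpha\in(0,1/8]$, with $(1+4\alpha)/(1-4\alpha)\le V$ in (P), and put $a=\alpha^2/3000$. In a *sign problem*, $X$ is a collection of independent fair signs and $Y=1$. Each $p\ne q$ is specified by a function $u_p$ of $X$ with $|u_p|\le4\alpha$.

In (P) we realize this with binary outcomes, $q(1\mid x)=1/2$ and $p(1\mid x)=(1+u_p(x))/2$. In (S) we take $q=0$ and $p=u_p$. Then $G(u)$ is $\log(1+u)$ or $u-u^2/2$. Both functions are concave and satisfy

$$u-u^2\le G(u)\le u-u^2/4\qquad(|u|\le1/2). \tag{6}$$

In every construction below, $q$ is the unique best element of $\mathcal P$.

**Example 4 [Three Hypotheses]** Let $n$ be large, $X=(\epsilon,\xi)$, $\sigma=an^{-1/6}$ and $\gamma=\sigma/\sqrt n=an^{-2/3}$. Let $\mathcal P=\{q,p_+,p_-\}$ with

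$$u_{p_\pm}=b\pm\alpha\epsilon+\sigma\xi.$$

By (6) and continuity, we can choose $b\in[-\gamma,\sigma^2]$ with $E^*G(b+\sigma\xi)=-\gamma$. By Jensen's inequality in $\epsilon$, every mixture of $p_+$ and $p_-$ has excess risk at least $\gamma$.

With probability bounded away from zero, $3\le\sqrt n\,\hat E\xi\le4$ and $\sqrt n\,|\hat E\epsilon|\le1$. On this event the midpoint of $p_+$ and $p_-$ has gain $-\gamma+(1+o(1))\sigma\hat E\xi\ge\gamma$. Moreover $\hat Eu_{p_\pm}\le2\sigma^2$ and $|u_{p_\pm}|\ge\alpha/2$. So by (6), a mixture of $q$ with $p_+$ or $p_-$ has gain at most

$$\max_\lambda\,(2\lambda\sigma^2-\lambda^2\alpha^2/16)=16\sigma^4/\alpha^2<\gamma.$$

The best-fitting two-component mixture therefore omits $q$ and has excess risk at least $an^{-2/3}$.

**When Many Hypotheses Compete.** With many noisy hypotheses to choose from, the failure becomes highly probable and can persist forever.

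**Theorem 5 (Inconsistency)** *Let $2\le k<\infty$ and $\kappa\ge1$. There is a problem, independent of $n$ and with $w(q)=1/2$, such that for each $n\ge C(\kappa k)^3\log k$, with probability at least $0.95$,*

$$D^*(q\|\ddot g_{\kappa,k})\ge\frac c{(\kappa k)^2}.$$

*Almost surely, this inequality holds for all sufficiently large $n$.*

**Theorem 6 (Hindsight Does Not Help)** *Let $2\le k<\infty$, $\ell\ge Ck\log k$ and $n\ge Ck^2\ell$. There is a problem with finite $\mathcal P$ and $L(q)=\ell$ such that, with probability at least $0.95$, simultaneously for all nondecreasing penalties,*

$$D^*(q\|\breve g)\ge c\left(\frac\ell{kn}\right)^{2/3}.$$

In this range the right-hand side is of order $r(\ell)$. Hence no method of learning the learning rate, or even the whole penalty function, improves on Corollary 2(a) there.

For $\ell\ge1$, let $\mathrm{WORST}(\kappa)$ be the supremum of the median of $D^*(q\|\ddot g_{\kappa,k})$ over problems with $L(q)\le\ell$.

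**Corollary 7 (Exact Rates)** *Let $2\le k<\infty$. For $\kappa\ge\kappa_0$,*

$$\mathrm{WORST}(\kappa)\asymp\begin{cases}\min\{1,\ \kappa\ell/n\}&\text{if }n\le c(\kappa k)^3\log k,\\[2pt] \min\{1,\ \kappa\ell/n+(\kappa k)^{-2}\}&\text{if }n\ge C(\kappa k)^3\log k.\end{cases}$$

*Moreover, for all $n$, we have $\inf_{\kappa\ge1}\mathrm{WORST}(\kappa)\asymp\min\{1,r(\ell)\}$.*

**Theorem 8 (Maximum Likelihood and Least Squares)** *Let $2\le k<\infty$ and $12(3+\log k)\le\log M\le n$, and put $\beta=(\log M)/n$. With $\mathrm{pen}=0$, the supremum of the median of $D^*(q\|\breve g)$ over problems with $|\mathcal P|\le M$ is of order*

$$\min\{\beta^{2/3}+k\beta,\ \beta^{1/2}\}.$$

The rate thus improves from $\beta^{1/2}$ to $\beta^{2/3}$ as $k$ goes from 1 to 2. It stays there until $k\approx\beta^{-1/3}$, and is back at $\beta^{1/2}$ when $k\approx\beta^{-1/2}$.

**Example 9 [The Critical Number of Components]** Fix $\kappa=\kappa_0$ and $\ell=1$. By Corollary 7, the worst-case excess risk is of order $1/n$ if $k\ge C(n/\log n)^{1/3}$. It is of order $k^{-2}$, and hence at least of order $((\log n)/n)^{2/3}$, if $k\le c(n/\log n)^{1/3}$.

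For a fixed large cap, this means that more data can hurt. On the problem of Theorem 5, the median excess risk is $O(1/(k^3\log k))$ at $n=\lfloor k^3\log k\rfloor$. Once the sample is larger by a constant factor, it is at least $c/k^2$, and it never recovers.

**Example 10 [The Mixture Found by the Safe Test]** Grünwald's test only admits partners whose codelength is at most that of the estimate, rounded up. Outputting that particular mixture does not beat $n^{-1/2}$. Take $\mathcal P=\{p,q\}$, $w(q)=1-w(p)=e^{-2}$ and $u_p=b+\alpha\epsilon$, with $b$ chosen so that $D^*(q\|p)=n^{-1/2}$. By the central limit theorem, $p$ fits better than $q$ with probability bounded away from zero. Every two-part estimator then selects $p$, and $q$ is not an admissible partner.

## 5. The Proofs

**Preliminary Results.** The first lemma is deterministic. It makes room for $q$ in a full mixture by merging the two lightest components without bias. The merging step is borrowed from pivotal sampling (Deville and Tillé, 1998).

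**Lemma 11 (Exchange)** *Let the penalty be nondecreasing and subadditive. Put $\tau=\mathrm{pen}(L(q))$ and $\Gamma=\Delta(\breve g)+2\tau$. Let $\zeta=k^{-2}$ if $|S(\breve g)|=k$, and $\zeta=0$ otherwise. Then $\Gamma\ge0$ and, for a constant $C_1\ge1$,*

$$\hat Eu_{\breve g}^2\le C_1\big(\Gamma+\sqrt{\Gamma\zeta}\,\big).$$

**Proof** Write $u=u_{\breve g}$ and $\Delta=\Delta(\breve g)$. Comparing $\breve g$ with $q$ in (3) gives

$$\mathrm{pen}(L(\breve g))\le\Delta+\tau. \tag{7}$$

In particular $\Delta\ge-\tau$ and $\Gamma\ge0$.

We define a random mixture $g'$ supported on at most $k-1$ elements of $S(\breve g)$. If $\zeta=0$, let $g'=\breve g$. Otherwise, let $p_1,p_2$ be the components with the two smallest weights, so that $\lambda_1+\lambda_2\le2/k$. Give their combined weight to $p_i$ with probability $\lambda_i/(\lambda_1+\lambda_2)$, for $i=1,2$. At each data point, $u_{g'}$ then has mean $u$ and variance

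$$\lambda_1\lambda_2(u_{p_1}-u_{p_2})^2\le4B^2\zeta.$$

For $0<s\le1/2$, the mixture $(1-s)q+sg'$ is a candidate in (3), and its codelength is at most $L(\breve g)+L(q)$. Subadditivity therefore gives $\hat EG(su_{g'})\le\Delta+\tau$. Expand $G$ around $su$ and average over $g'$. The linear term vanishes, so (2) yields

$$\hat EG(su)\le\Delta+\tau+2B^3s^2\zeta.$$

On the other hand, strong concavity and $G(0)=0$ give

$$\hat EG(su)\ge s\Delta+\frac{s(1-s)}{2B}\hat Eu^2\ge-\tau+\frac s{4B}\hat Eu^2.$$

Hence $\hat Eu^2\le4B\Gamma/s+8B^4s\zeta$. If $\zeta\le4\Gamma$, take $s=1/2$. Otherwise take $s=\sqrt{\Gamma/\zeta}$, or let $s\to0$ if $\Gamma=0$. ∎

The next two statements follow from standard concentration arguments, given in the appendix.

**Lemma 12** *Fix $K\ge0$ and, for each finite nonempty $S\subseteq\mathcal P$, a nonrandom $\theta_S\in(0,1]$. With probability at least $1-e^{-K}$, every mixture $g$, with $S=S(g)$, satisfies*

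$$D^*(q\|g)\le-\Delta(g)+\theta_S\hat Eu_g^2+\frac{C(L(S)+K+1)}{\theta_Sn}.$$

**Proposition 13** *Let $X$ include independent fair signs $\xi_{ij}$ for $i\le k$ and $j\ge1$. Suppose that $0<m\le1/2$ and $h:=nm^2\ge3+\log k$, and put $J=\lceil e^{10h}\rceil$. Then $\log(4k)\le h$ and $\log J\le11h$. With probability at least $1-e^{-2h}$, for every $i$ there is a $j\le J$ with $\hat E\xi_{ij}\ge m$.*

**The Construction Common to the Lower Bounds.** Let $2\le k<\infty$ and $m>0$ satisfy $km^{2/3}\le a^2$. Put $\sigma=am^{1/3}$ and $\gamma=\sigma m/4$. Then

$$\sigma^4=4a^3\gamma,\qquad km^2\le4a\gamma,\qquad k\sigma^2\le a^4,\qquad\gamma\le\sigma^2/k,\qquad km\le a^2. \tag{8}$$

Let $X$ consist of signs $\epsilon_i$ and $\xi_{ij}$ for $i\le k$ and $j\ge1$. Let $\bar\epsilon$ be the average of the $\epsilon_i$. The model consists of $q$ and $k$ groups of hypotheses $p_{ij}$, with

$$u_{p_{ij}}=b+\alpha(\epsilon_i-\bar\epsilon)+\sigma\xi_{ij}. \tag{9}$$

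Here $b$ solves $E^*G(b+\sigma\bar\xi)=-\gamma$, where $\bar\xi$ is an average of $k$ independent fair signs. By (6), this expectation is at most $-\gamma$ at $b=-\gamma$. It is at least $-\sigma^4/k^2\ge-\gamma$ at $b=\sigma^2/k$. So there is a solution with $|b|\le\sigma^2/k$, and then $|u_{p_{ij}}|\le4\alpha$.

The middle term of (9) cancels only in mixtures that weight all $k$ groups equally. Achieving this leaves no room for $q$.

**Lemma 14** *Consider mixtures with at most $k$ components in the model (9).*

*(a) Every mixture that does not use $q$ has excess risk at least $\gamma$.*

*If $h=nm^2\ge3+\log k$ and $J=\lceil e^{10h}\rceil$, then with probability at least $1-e^{-h}$ the following also hold.*

*(b) Some mixture $g^\circ$ of $k$ hypotheses $p_{ij}$, all with $j\le J$, has $\Delta(g^\circ)\ge2\gamma$.*

*(c) Every mixture $g$ that uses $q$ has $\Delta(g)\le\gamma/4+n^{-1}\sum_{p_{ij}\in S(g)}\log j$.*

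**Proof** (a) By Jensen's inequality in the $\epsilon_i$,

$$E^*G(u_g)\le E^*G\Big(b+\sigma\sum_{l=1}^k\lambda_l\xi_l\Big).$$

Here the $\lambda_l$ are the weights of $g$, padded with zeros, and the $\xi_l$ are independent fair signs. The right-hand side is concave and symmetric in $\lambda$. It is therefore largest at equal weights, where it equals $-\gamma$.

(b) Fix $j_1,\dots,j_k\le J$. The equally weighted mixture of the $p_{ij_i}$ has $u=b+\sigma\bar\xi$, with $\bar\xi=k^{-1}\sum_i\xi_{ij_i}$. Let $R=G(u)-u$. By (6) and $|u|\le2\sigma$,

$$-4\sigma^2\le R\le0,\qquad E^*R^2\le4\sigma^2E^*u^2\le8\sigma^4/k.$$

By Bernstein's inequality, except with probability $e^{-13kh}$,

$$(E^*-\hat E)R\le\sqrt{208}\,\sigma^2m+\tfrac{52}3\sigma^2km^2\le16\sigma^2m\le\gamma.$$

There are at most $e^{11kh}$ choices of indices, so this holds for all of them except with probability $e^{-2h}$. For the indices supplied by Proposition 13,

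$$\hat EG(u)=-\gamma+\sigma\hat E\bar\xi+(\hat E-E^*)R\ge-2\gamma+\sigma m=2\gamma.$$

(c) Put $s_j^2=8m^2+4(\log j)/n$. Consider the event that, for all indices,

$$|\hat E\epsilon_i|\le s_1,\qquad|\hat E\epsilon_i\epsilon_{i'}|\le s_1\ \ (i\ne i'),\qquad|\hat E\xi_{ij}|\le s_j,\qquad|\hat E\epsilon_{i'}\xi_{ij}|\le s_j.$$

By Hoeffding's inequality, it fails with probability at most

$$2e^{-4h}\Big(k^2+k(k+1)\sum_jj^{-2}\Big)\le7e^{-2h}.$$

Together with (b), the total failure probability is at most $9e^{-2h}\le e^{-h}$.

Let $g$ use $q$. Let its other components be $p_{i_lj_l}$, with weights $\lambda_l$ of total $\Lambda$. Write $\mu_i$ for the weight on group $i$, and put $\nu_i=\mu_i-\Lambda/k$ and $\delta^2=\sum_i\nu_i^2$. Since $q$ occupies one of the $k$ places, some $\mu_i$ is zero. Consequently,

$$\Lambda\le k\delta,\qquad\sum_l\lambda_l^2\le\sum_i\mu_i^2=\delta^2+\Lambda^2/k\le2k\delta^2.$$

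Write $u_g=F+N$, where $F=\alpha\sum_i\nu_i\epsilon_i$ and $N=b\Lambda+\sigma\sum_l\lambda_l\xi_{i_lj_l}$. Put $s^2=\sum_ls_{j_l}^2$. On the event above, the Cauchy–Schwarz inequality, $s_1\le3m$ and $\sum_l\lambda_l^2\le1$ give

$$
\begin{aligned}
|\hat EF|&\le3\delta\sqrt k\,m,&|\hat EN|&\le\delta\sigma^2+\delta\sigma\sqrt{2k}\,s,\\
|\hat EFN|&\le3\delta\sqrt k\,m+\delta\sigma\sqrt k\,s,\qquad&\hat EF^2&\ge\alpha^2\delta^2(1-3km)\ge\alpha^2\delta^2/2.
\end{aligned}
$$

Use (6) and $u_g^2\ge F^2+2FN$, and then maximize over $\delta$:

$$\Delta(g)\le5\delta\big(\sigma^2+\sqrt k\,m+\sigma\sqrt k\,s\big)-\frac{\alpha^2\delta^2}8\le\frac{150}{\alpha^2}\big(\sigma^4+km^2+k\sigma^2s^2\big).$$

By (8), the last bracket is at most $5a\gamma+an^{-1}\sum_l\log j_l$. Since $a=\alpha^2/3000$, the claim follows. ∎

### 5.1. Proofs of Main Results

**Proof of Theorem 1** Put $t_S=L(S)+K+1$ and apply Lemma 12 with

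$$\theta_S=\frac{t_S}{4C_1n\,r(t_S)}\le\frac1{4C_1}.$$

Write $t$ and $\theta$ for the values at $S(\breve g)$. The last term in Lemma 12 is then at most $Cr(t)$. By Lemma 11,

$$\theta\hat Eu_{\breve g}^2\le\Gamma/4+C_1\theta\sqrt{\Gamma\zeta}\le\Gamma/2+C_1^2\theta^2\zeta.$$

If $\zeta\ne0$, then $\breve g$ has $k$ components, so $t\ge k\log k$ by (1). In that case (4) gives $\theta^3\le2k^2t/n$, and hence $\theta^2\zeta\le2t/(n\theta)=8C_1r(t)$. In both cases,

$$D^*(q\|\breve g)\le-\Delta(\breve g)+\Gamma/2+Cr(t)=\tau-\Delta(\breve g)/2+Cr(t).$$

Substituting (7) proves (5). ∎

**Proof of Corollary 2** Part (a) follows from (5) and the subadditivity of $r$. For (b), put $t=L(\ddot g_{\kappa,k})+K+1$. Since $C_0\le\kappa/4$, the right-hand side of (5) is at most

$$\frac{2\kappa(L(q)+K+1)}n+\frac tn\left(C_0\Big(\frac n{k^2(t+k\log k)}\Big)^{1/3}-\frac\kappa4\right).$$

The second term is nonpositive if $n\le(\kappa k/\kappa_0)^3\log k$. In general it is at most $\sup_{v\ge0}(C_0v^{2/3}-\kappa kv/4)\le C(\kappa k)^{-2}$, as one sees by putting $v=t/(kn)$. ∎

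**Proof of Theorem 5** Use the model (9) with $m^{2/3}=a^2/(\kappa k)$, so that

$$\gamma=\frac{a^5}{4(\kappa k)^2},\qquad h=\frac{a^6n}{(\kappa k)^3}.$$

Let $w(q)=1/2$ and $w(p_{ij})=1/(2kj(j+1))$. The assumption on $n$ ensures that $h\ge3+\log k$.

Work on the event of Lemma 14. We have $L(g^\circ)\le k\log(4kJ^2)\le23kh$, so the penalty of $g^\circ$ is at most $23\kappa km^2=92a\gamma\le\gamma$. Thus $g^\circ$ scores at least $\gamma$ in (3).

A mixture $g$ that uses $q$ scores at most $\gamma/4$. This follows from part (c), because $\kappa\ge1$ and $L(g)\ge\sum_{p_{ij}\in S(g)}\log j$. So the estimator does not use $q$, and part (a) applies. The failure probability $e^{-h}$ is less than $0.05$ and summable in $n$. The Borel–Cantelli lemma gives the last assertion. ∎

**Proof of Theorem 6** Put $h=\ell/(12k)$ and $m=\sqrt{h/n}$. The assumptions ensure that $h\ge3+\log k$ and $km^{2/3}\le a^2$. Use the model (9), restricted to $j\le J$. Let $w(q)=e^{-\ell}$ and share the remaining mass equally.

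On the event of Lemma 14, $\Delta(g^\circ)\ge2\gamma$ and $L(g^\circ)\le k\log(2kJ)\le12kh=\ell$. Every mixture that uses $q$ has codelength at least $\ell$. By part (c) and (8), its gain is at most $\gamma/4+11km^2\le\gamma/2$. Every nondecreasing penalty therefore strictly prefers $g^\circ$ to it. Part (a) gives excess risk at least $\gamma=(a/4)(h/n)^{2/3}$. ∎

**Proof of Corollary 7** We first show that, for every $\kappa\ge1$,

$$\mathrm{WORST}(\kappa)\ge c\min\{1,\kappa\ell/n\}. \tag{10}$$

Take a sign problem with $\mathcal P=\{q,p\}$ and $w(q)=1-w(p)=e^{-\ell}$, so that $L(p)\le\ell/2$. Let $u_p$ be the negative constant for which $D^*(q\|p)=\min\{\alpha,\kappa\ell/(3n)\}$. Then $p$ scores at least $-5\kappa\ell/(6n)$ in (3), while every mixture using $q$ scores at most $-\kappa\ell/n$. This proves (10).

The first assertion now follows from (10), Theorem 5, Corollary 2(b) with $K=1$, and the boundedness of $D^*$.

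For the second assertion, take $\kappa=2C_0n\,r(\ell)/\ell\ge1$. Since $r(t)\le r(\ell)(1+t/\ell)$, Theorem 1 with $K=1$ gives $\mathrm{WORST}(\kappa)\le6C_0r(\ell)$.

Conversely, let $\kappa\ge1$ be arbitrary. By (10) we may assume that $\kappa\ell/n\le1$. If $n<C(\kappa k)^3\log k$, then $\kappa\ell/n\ge c\,r(\ell)$ and (10) suffices. Otherwise Theorem 5 also applies, and

$$\max\Big\{\frac{\kappa\ell}n,\frac1{(\kappa k)^2}\Big\}\ge\max\Big\{\frac\ell n,\Big(\frac\ell{kn}\Big)^{2/3}\Big\}\ge\frac{r(\ell)}2.$$

The first inequality uses the geometric mean with weights $2/3$ and $1/3$. ∎

**Proof of Theorem 8** Theorem 1 with $w=1/M$ and $K=1$ bounds the median by $C_0r(k\log M+2)\le C(\beta^{2/3}+k\beta)$. Also, $\Delta(\breve g)\ge0$ implies that $D^*(q\|\breve g)\le\sup_g|(\hat E-E^*)G(u_g)|$. A Rademacher average over a convex hull equals that over its vertices. So by (11) in the appendix and the maximal inequality for $M$ bounded functions, this supremum has expectation at most $C\sqrt\beta$. Markov's inequality completes the upper bound.

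For the lower bound, put $h=(\log M)/12$ and $m=\sqrt{h/n}\le1/2$. With $J$ as in Proposition 13, we have $kJ+1\le M$. If $km^{2/3}\le a^2$, the proof of Theorem 6 gives excess risk at least $am^{4/3}/4$, which is of the required order.

If $km^{2/3}>a^2$, the required order is $\min\{km^2,m\}$. Now put $\sigma=a\min\{km,1\}$ and use the sign problem

$$u_{p_{ij}}=-\sigma m/4+\sigma\xi_{ij}\qquad(i\le k,\ j\le J).$$

By Hoeffding's inequality, except with probability $2(kJ)^2e^{-32h}\le e^{-2h}$, the sample means of all the $\xi_{ij}$, and of all products of two distinct ones, are at most $8m$ in absolute value. With probability at least $0.95$, this event and that of Proposition 13 both occur.

Mix the $k$ hypotheses supplied by that proposition with equal weights. The resulting $u$ satisfies

$$\hat Eu\ge\tfrac34\sigma m,\qquad\hat Eu^2\le\sigma^2m^2/8+2\sigma^2(1/k+8m)\le19a\sigma m.$$

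By (6), it follows that $\Delta(\breve g)\ge\sigma m/2$. If $\breve g$ puts total weight $\Lambda$ on the $p_{ij}$, then $\Delta(\breve g)\le\hat Eu_{\breve g}\le8\Lambda\sigma m$. Hence $\Lambda\ge1/16$, and

$$D^*(q\|\breve g)\ge-E^*u_{\breve g}=\Lambda\sigma m/4\ge\frac a{64}\min\{km^2,m\}.\qquad∎$$

## 6. Discussion and Future Work

A bounded number of components improves the worst-case rate of MDL, but leaves the need to lower the learning rate as the sample grows. That need disappears if the cap is a large enough multiple of $(n/\log n)^{1/3}$, or if the mixture is anchored at the ordinary two-part estimate.

The results have three restrictions. First, as in Grünwald (2011), likelihood ratios must be bounded, and the recommended penalties depend on $V$. Second, we have not optimized $\kappa_0$. The lower bounds cover the customary values $\kappa=1$ and $\kappa=2$, but Corollary 2(b) does not. Third, for a classification model our bounds concern the log loss of the mixture and give no faster rate for 0/1 loss. When the output must be a single classifier, mixing is no substitute for safe estimation.

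It would be interesting to know whether Bayesian posteriors over mixtures have the same critical number of components.

## Appendix A. Additional Proofs

**1. Proof of Lemma 12** We use two standard facts. Let $U$ be a separable class of functions with values in $I$. Let each $\varphi_z$ be $2B$-Lipschitz on $I$ with $\varphi_z(0)=0$, and put $W=\sup_{u\in U}|(\hat E-E^*)\varphi(u)|$. First, symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give

$$EW\le8B\,E\sup_{u\in U}\Big|\frac1n\sum_{i=1}^n\omega_iu(Z_i)\Big|, \tag{11}$$

where the $\omega_i$ are independent fair signs. Second, suppose that $E^*u^2\le\rho^2$ on $U$. By Talagrand's inequality in the form of Bousquet (2002), with probability at least $1-e^{-y}$,

$$W\le2EW+C\big(\rho\sqrt{y/n}+y/n\big). \tag{12}$$

Fix $S$, and write $\theta=\theta_S$ and $t=L(S)+K+1$. By (1), $|S|\le2t$. Let $W(\rho)$ be the supremum above for the class $U=\{u_g:S(g)\subseteq S,\ E^*u_g^2\le\rho^2\}$, with $W(\rho)=0$ if the class is empty. This class lies in a linear space of dimension at most $|S|$. Expanding in an orthonormal basis of that space in $L_2(P^*)$, and applying Cauchy–Schwarz in (11), gives $EW(\rho)\le8B\rho\sqrt{|S|/n}$.

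For $i=0,1,\dots$, apply (12) with $y_i=t+i+2$ and $\rho_i^2=2^iAt/(\theta^2n)$. We have $|S|+y_i\le5\cdot2^it$. So for a sufficiently large constant $A$, we obtain $W(\rho_i)\le\theta\rho_i^2/4$.

Do this for both $\varphi=G$ and $\varphi(u)=u^2$. By (1), the total failure probability is at most

$$2\sum_S\sum_{i\ge0}e^{-L(S)-K-i-3}\le e^{-K}.$$

For a given $u=u_g$, use the smallest $i$ with $E^*u^2\le\rho_i^2$. This yields

$$|(\hat E-E^*)\varphi(u)|\le\frac\theta2E^*u^2+\frac\theta4\rho_0^2.$$

The choice $\varphi(u)=u^2$ gives $E^*u^2\le2\hat Eu^2+\rho_0^2/2$. The choice $\varphi=G$ then gives

$$D^*(q\|g)+\Delta(g)\le\theta\hat Eu^2+\frac{At}{2\theta n}.\qquad∎$$

**2. Proof of Proposition 13** The two numerical bounds are immediate. Let $P$ be the law of $n$ fair signs, $Q$ the law of $n$ independent signs with mean $2m$, and $H$ the event that their average is at least $m$.

Chebyshev's inequality gives $Q(H)\ge1-1/h\ge1/2$. The Kullback–Leibler divergence of $Q$ from $P$ is at most $n(2m)^2=4h$. By the data processing inequality, $Q(H)\log(1/P(H))\le4h+\log2$, so $P(H)\ge e^{-8h}/4$. The probability that some group has no suitable index $j\le J$ is therefore at most $k\exp(-e^{2h}/4)\le e^{-2h}$. ∎

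**3. Proof of Proposition 3** Put $\tau=\kappa L(q)/n$ and $\Gamma=\Delta(\tilde g)+2\tau$. The definition of $\ddot p$ gives $\Delta(\ddot p)\ge\kappa L(\ddot p)/n-\tau$. Comparing the chosen partner $p$ with $q$ gives

$$\hat EG(su_{\ddot p})\le\Delta(\tilde g)+\tau-\kappa L(p)/n\qquad(0\le s\le1).$$

Taking $s=1$ shows that $\kappa L(\tilde g)/n\le\Gamma$. Taking $s=1/2$ and using strong concavity shows that $\hat Eu_{\ddot p}^2\le8B\Gamma$. Since $\tilde g$ maximizes the gain on a segment containing $\ddot p$, strong concavity also gives

$$\hat E(u_{\tilde g}-u_{\ddot p})^2\le2B(\Delta(\tilde g)-\Delta(\ddot p))\le2B\Gamma.$$

Hence $\hat Eu_{\tilde g}^2\le20B\Gamma$. Lemma 12 with $\theta_S=1/(40B)$ now yields, WHP,

$$D^*(q\|\tilde g)\le2\tau-\frac\Gamma2+\frac{C\Gamma}\kappa+\frac{C(K+1)}n.$$

The claim follows for $\kappa\ge2C$. ∎
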